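\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}{Example}

\newcommand{\sgn}[2]{\lceil#1\rfloor^{#2}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\av}[1]{\langle#1\rangle}

\title{Limits of Global Convergence for REDCHO:\\ The Role of the Order and of the Leakage Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The REDCHO protocol tracks the average of time-varying signals and its first $m$ derivatives, and uses leakage rates $\gamma_0,\dots,\gamma_m$ to forget its initial conditions. It is known to converge semi-globally in a scaling parameter $\theta$, and globally for one ray of rates. We determine how far global convergence extends, on every fixed connected undirected graph with at least two agents. For $m\le1$, one choice of gains and $\theta$ works for all rates. For $m=2$, all gains require $\theta$ to grow at least like $(\gamma_0/(\gamma_1+\gamma_2))^{1/12}$, and suitable gains attain this exponent. For $m\ge3$, every choice of gains has rates for which no $\theta$ works: with zero signals, an open set of initial conditions leads to a persistent error of order $\theta^{m+1}$. In contrast, at every order, one choice of gains and $\theta$ converges globally for all nondecreasing sequences of rates. Sorting the rates does not change the class of admissible signals. The gain thresholds in the convergence results are not explicit.
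\end{abstract}

\section{Introduction}

In dynamic average consensus, a team of agents tracks the average of locally measured signals by communicating only with neighbors. Linear protocols generally leave a steady-state error \cite{kia}, which first-order sliding modes can remove \cite{george}. The EDCHO protocol \cite{edcho} is a networked form of Levant's differentiator \cite{levant}. It recovers the average and its first $m$ derivatives exactly from one shared scalar per agent, but needs a coordinated initialization. Aldana-L\'opez, Arag\"u\'es and Sag\"u\'es removed this need in REDCHO \cite{redcho}, by letting the $m+1$ integrators of each agent leak at rates $\gamma_0,\dots,\gamma_m>0$.

Their convergence theorem allows arbitrary rates and is semi-global. It gives exact convergence in a region that grows with a parameter $\theta$, and only a bounded error elsewhere. The difference matters, since a reset or a newly connected agent can place the network in any state. The simulations in \cite{redcho} converge even from large initial conditions. More recently, Aldana-L\'opez \cite[Corollary 2]{ahc} proved global convergence, for suitable gains, when $\gamma_\mu$ is proportional to $m+1-\mu$. This extended an earlier result for $m=1$ discussed there. On that ray of rates, a change of time and scale removes the leakage. To our knowledge, for $m\ge2$ no other rates have been covered, including equal rates, and no example of failure is known.

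In this work we show that the theorem of \cite{redcho} cannot be made global, and that the extent of the failure depends on the order. For $m\le1$, one tuning serves all rates. For $m=2$, the required $\theta$ grows with the ratio $\gamma_0/(\gamma_1+\gamma_2)$, with optimal exponent $1/12$. For $m\ge3$, whatever the gains, some rates cause a persistent error for every $\theta$. We also show that the obstruction lies in the arrangement of the rates. At every order, one tuning serves all nondecreasing sequences of rates. Hence global convergence is attainable for every class of signals considered in \cite{redcho}.

The arguments use several known ideas. The example for $m\ge3$ finds inside REDCHO a relay system of relative degree three, whose instability in the scalar case goes back to Anosov \cite{anosov}. The signals for $m=2$ come from energy control, as in \cite{astrom}. The convergence proof separates time scales, in the spirit of the recursive tuning in \cite{levant}. It measures each stage by a Fenchel--Young gap, as done for these protocols in \cite{ahc}. Here the leakage is absorbed into the convex potentials, which makes the conclusion uniform in the rates.

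\subsection{Notation}

Let $\one=[1,\dots,1]^T\in\mathbb{R}^n$, $P=\mathrm{I}_n-\one\one^T/n$ and $\HH=P\mathbb{R}^n$. We write $|\cdot|$ for the Euclidean norm and $\|f\|$ for the essential supremum of $|f(t)|$ over $t\le0$. The map $\sgn{x}{\alpha}=|x|^\alpha\operatorname{sign}(x)$ acts on vectors componentwise. The subdifferential and the conjugate of a convex function $F$ are $\partial F$ and $F^*$. The letters $c,C$ denote positive constants that may change between occurrences. Differential relations hold almost everywhere.

\section{Problem statement}

Let $\GG$ be a fixed connected undirected graph with $n\ge2$ nodes and incidence matrix $D$. Agent $i$ has a signal $u_i(t)$. Put $U=[u_1,\dots,u_n]^T$, $\bar u=\one^TU/n$ and $\alpha_\mu=(m-\mu)/(m+1)$. In vector form, REDCHO is
\begin{equation}\label{eq:redcho}
\begin{aligned}
\dot X_\mu&=X_{\mu+1}+k_\mu\theta^{\mu+1}D\sgn{D^TY_0}{\alpha_\mu}-\gamma_\mu X_\mu,\\
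Y_\mu&=U^{(\mu)}-\sum_{\nu=0}^mG_{\mu\nu}X_\nu,\qquad 0\le\mu\le m,
\end{aligned}
\end{equation}
with $X_{m+1}=0$, gains $k_\mu>0$, rates $\gamma_\mu>0$ and $\theta\ge1$. The invertible matrix $G$ has rows $[1,0,\dots,0]\Gamma^\mu$, $0\le\mu\le m$. Here $\Gamma$ has diagonal $-\gamma_0,\dots,-\gamma_m$, ones on the superdiagonal and zeros elsewhere. Solutions are understood in the sense of Filippov. We use the signal class of \cite{redcho}.

\begin{assum}\label{as:signals}
The signal $U$ is of class $C^{m+1}$, and all entries of $P\prod_{\mu=0}^m(\frac{d}{dt}+\gamma_\mu)U(t)$ lie in $[-L,L]$ for a given $L>0$.
\end{assum}

\begin{defn}
The tuning $(k,\gamma,\theta)$ is \emph{global} if, for all signals satisfying Assumption~\ref{as:signals}, every solution of \eqref{eq:redcho} from every initial condition satisfies
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}|Y_\mu(t)-\bar u^{(\mu)}(t)\one|=0,\qquad 0\le\mu\le m.
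\end{equation}
\end{defn}

The problem is to find which rates admit a global tuning, and at what cost in $\theta$. Our negative results hold for all positive gains. The positive results use the following gains.

\begin{defn}
Let $k_{-1}=1$. The gains are \emph{$\delta$-separated} if $k_{\mu-1}k_{\mu+1}\le\delta k_\mu^2$ for $0\le\mu<m$.
\end{defn}

An example is $k_\mu=\delta^{\mu(\mu+1)/2}$. For $m=2$ we also use the ratio
\[
\rho=1+\frac{\gamma_0}{\gamma_1+\gamma_2}.
\]
The main result is Theorem~\ref{th:main} in Section~\ref{sec:main}. The next four sections provide the lemmas for its proof.

\section{Towards the limits of REDCHO}

For $z\in\HH$ and an edge $e$, let $z_e=(D^Tz)_e$, so that $|z_e|\le\sqrt2|z|$. Define
\[
V_\mu(z)=\frac{1}{1+\alpha_\mu}\sum_e|z_e|^{1+\alpha_\mu},\qquad N=V_m.
\]
For $\mu<m$, connectivity makes $V_\mu$ strictly convex and superlinear on $\HH$. Its gradient is $S_\mu(z)=D\sgn{D^Tz}{\alpha_\mu}$. The function $N$ is a norm on $\HH$, and $\partial N$ is the Filippov regularization of $D\sgn{D^Tz}{0}$. The elements of $\partial N(z)$ are the vectors $D\varsigma$ with $|\varsigma_e|\le1$ and $\varsigma_e=\operatorname{sign}(z_e)$ whenever $z_e\ne0$. Thus $\partial N(z)$ lies in the compact convex set $\partial N(0)$, and
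\begin{equation}\label{eq:sub}
z^T\sigma=N(z),\qquad |x^T\sigma-N(x)|\le C|x-z|\qquad\text{for }\sigma\in\partial N(z),\ x\in\HH.
\end{equation}

We scale the error system of \cite{redcho} so that $\theta$ appears only in the disturbance bound:
\begin{equation}\label{eq:Z}
\begin{aligned}
\dot Z_\mu&=Z_{\mu+1}-k_\mu S_\mu(Z_0)-\gamma_\mu Z_\mu,\qquad 0\le\mu<m,\\
\dot Z_m&=w-k_m\sigma-\gamma_mZ_m,\qquad \sigma\in\partial N(Z_0),\quad w\in\HH\cap[-\ell,\ell]^n.
\end{aligned}
\end{equation}
Its state is $Z=(Z_0,\dots,Z_m)\in\HH^{m+1}$, and $\sigma,w$ are measurable.

\begin{lem}\label{le:error}
Let $\ell=L/\theta^{m+1}$. Under Assumption~\ref{as:signals}, each solution of \eqref{eq:redcho} gives a solution of \eqref{eq:Z} with $PY_0=\theta^{m+1}Z_0$, and \eqref{eq:goal} holds if and only if $Z\to0$. Every solution of \eqref{eq:Z} with continuous $w$ arises in this way. If $U=0$, then $w=0$ and $Z_\mu=-PX_\mu/\theta^{m+1}$.
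\end{lem}

\begin{proof}
As in \cite{redcho}, let $W_0=U$ and $W_{\mu+1}=\dot W_\mu+\gamma_\mu W_\mu$. Repeated differentiation gives $U^{(\mu)}=\sum_\nu G_{\mu\nu}W_\nu$ for $\mu\le m$. Set $Z_\mu=P(W_\mu-X_\mu)/\theta^{m+1}$ and $w=PW_{m+1}/\theta^{m+1}$. Since $PD=D$ and $\mu+1+(m+1)\alpha_\mu=m+1$, we obtain \eqref{eq:Z}.

The means $\bar x_\mu=\one^TX_\mu/n$ satisfy $\dot{\bar x}=\Gamma\bar x$, so they tend to zero. The equivalence follows from the invertibility of $G$ and
\[
Y_\mu-\bar u^{(\mu)}\one=\sum_\nu G_{\mu\nu}(\theta^{m+1}Z_\nu-\bar x_\nu\one).
\]
Conversely, given $(Z,w)$, solve $\prod_\mu(\frac d{dt}+\gamma_\mu)U=\theta^{m+1}w$ with zero initial data and put $X_\mu=W_\mu-\theta^{m+1}Z_\mu$.
\end{proof}

For $\tau>0$, the dilation
\begin{equation}\label{eq:dilation}
Z_\mu(t)\ \longmapsto\ \tau^{-(m+1-\mu)}Z_\mu(\tau t)
\end{equation}
maps solutions of \eqref{eq:Z} to solutions with rates $\tau\gamma$ and the same $k,\ell$. Hence only the ratios of the rates affect global convergence.

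The next lemma estimates the work done by the discontinuous term, regardless of how often it switches.

\begin{lem}\label{le:chord}
Let $\lambda:[t_1,t_2]\to\HH$ be affine with slope $p$. If $|z(t)-\lambda(t)|\le h$ and $\sigma(t)\in\partial N(z(t))$ on $[t_1,t_2]$, then
\[
\Big|\int_{t_1}^{t_2}p^T\sigma\,dt-N(\lambda(t_2))+N(\lambda(t_1))\Big|\le Ch,
\]
where $C$ depends only on $\GG$.
\end{lem}

\begin{proof}
The contributions of an edge $e$ to $p^T\sigma$ and to $\frac d{dt}N(\lambda)$ agree when $|\lambda_e|>\sqrt2h$. Otherwise they differ by at most $2|p_e|$. If $p_e\ne0$, the latter case lasts at most $2\sqrt2h/|p_e|$ units of time. Sum over the edges.
\end{proof}

\section{Loss of convergence for orders three and higher}

When the first $m-2$ integrators leak quickly, they attenuate $Z_0$. This weakens the continuous corrections but leaves the sign term unchanged. The last three integrators then form a relay loop which does not settle.

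\begin{lem}\label{le:three}
Let $m\ge3$ and fix any positive gains. There is $R_0$ such that the following holds for every $R\ge R_0$, with $\gamma=(R,\dots,R,1,1,1)$ and $w=0$. There are $c_0>0$ and a nonempty open subset of $\HH^{m+1}$ from which every solution of \eqref{eq:Z} satisfies $\limsup_{t\to\infty}|Z_0(t)|\ge c_0$.
\end{lem}

\begin{proof}
Let $q=m-2$ and $\xi_\mu=R^{q-\mu}Z_\mu$ for $0\le\mu\le q$. Write $z=\xi_0$, $x=\xi_q$, $v=Z_{m-1}$ and $a=Z_m$. Then
\[
\begin{aligned}
\dot\xi_\mu&=R\big(\xi_{\mu+1}-\xi_\mu-\epsilon_\mu S_\mu(z)\big),\qquad 0\le\mu<q,\\
\dot x&=v-x-\epsilon_qS_q(z),\\
\dot v&=a-v-\epsilon_{q+1}S_{q+1}(z),\\
\dot a&=-k_m\sigma-a,\qquad\sigma\in\partial N(z).
\end{aligned}
\]
Here $\epsilon_\mu=k_\mu R^{-3(\mu+1)/(m+1)}$ for $\mu<q$, and $\epsilon_\mu=k_\mu R^{-q\alpha_\mu}$ for $\mu=q,q+1$. All these coefficients tend to zero as $R\to\infty$. We will choose a large $\Lambda$, then a small $h\in(0,1]$, and finally $R_0$. The constants $c,C$ and those in $O(\cdot)$ depend only on $\GG,m,k$.

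\emph{An invariant set.} Let $A=1+k_m\max_{\sigma\in\partial N(0)}|\sigma|$. Define the compact set $\mathcal B$ by
\[
|a|\le A,\quad |v|\le A+1,\quad |x|\le A+2,\quad |\xi_\mu-x|\le(q-\mu)h^4\quad(\mu<q).
\]
Suppose that one of these is an equality at a point of $\mathcal B$. The derivative of its left side is then at most
\[
-1,\qquad -1+o(1),\qquad -1+o(1),\qquad R(-h^4+o(1))+C,
\]
respectively, as $R\to\infty$. For large $R$ these bounds are negative, so $\mathcal B$ is forward invariant. Increase $R_0$ so that all $\epsilon_\mu\le h^4$. In $\mathcal B$ we then have
\begin{equation}\label{eq:relay}
\dot x=v-x+O(h^4),\qquad \dot v=a-v+O(h^4),\qquad \dot a=-k_m\sigma-a.
\end{equation}
By \eqref{eq:sub}, the function $H=|v|^2/2-x^Ta$ satisfies
\begin{equation}\label{eq:H}
\dot H=-2H+k_mN(x)+O(h^4).
\end{equation}

\emph{A lower bound that reproduces itself.} Suppose $H(t)\ge\Lambda h^4$, and put
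\[
M=\max\{|x(t)|,\ h|v(t)|,\ h^2|a(t)|\}.
\]
Since $H(t)\le3M^2/(2h^2)$, we have $M\ge\sqrt{2\Lambda/3}\,h^3$. Integration of \eqref{eq:relay} gives
\[
\exp(s)\,x(t+s)=x(t)+sv(t)+\tfrac12s^2a(t)+O(h^3),\qquad 0\le s\le h.
\]
All norms on the space of $\HH$-valued quadratic polynomials on $[0,1]$ are equivalent. After rescaling, the polynomial above therefore has $L^1$ norm at least $chM$ on $[0,h]$. Hence
\begin{equation}\label{eq:window}
k_m\int_t^{t+h}N(x)\ge(c\sqrt\Lambda-C)h^4\ge2h^4
\end{equation}
for a sufficiently large $\Lambda$ independent of $h$. Now \eqref{eq:H} gives
\[
\exp(2h)H(t+h)\ge(\Lambda+2-Ch)h^4\ge\exp(2h)\Lambda h^4
\]
if $h$ is small. Thus $H(t+h)\ge\Lambda h^4$.

\emph{Conclusion.} Start in the interior of $\mathcal B$ with $H>\Lambda h^4$. This open set is nonempty if $\Lambda h^4<1/2$: take $|v|=1$ and all other coordinates zero. By induction, \eqref{eq:window} holds for $t=0,h,2h,\dots$. Each of these intervals contains a time with $|x|\ge ch^3$. At that time $R^q|Z_0|=|z|\ge ch^3-qh^4$, which is positive for small $h$.
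\end{proof}

\section{Loss of convergence for order two}

For $m=2$, a large $\gamma_0$ leaves a weakly damped oscillator. A small disturbance can supply the energy that it loses.

\begin{lem}\label{le:two}
Let $m=2$ and fix any positive gains. There is $C_*$, depending only on $\GG$ and $k$, with the following property. For any positive rates and any $\ell\ge C_*\rho^{-1/4}$, system \eqref{eq:Z} has a solution on $[0,\infty)$, with continuous $w$, that does not tend to zero.
\end{lem}

\begin{proof}
Let $\zeta=((\gamma_1+\gamma_2)/\gamma_0)^{1/4}$, so that $\rho^{-1/4}\ge\frac12\min\{1,\zeta\}$. First suppose $\zeta\le\zeta_0$, where $\zeta_0\le1$ will depend only on $\GG,k$. By \eqref{eq:dilation} we may assume $\gamma_0=\zeta^{-2}$, and then $\gamma_1+\gamma_2=\zeta^2$. Take $\zeta t$ as the new time, and put $z=Z_0$, $x=\zeta^2Z_1$, $v=\zeta Z_2$. Then
\[
\begin{aligned}
\zeta^3\dot z&=x-z-\zeta^2k_0S_0(z),\\
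\dot x&=v-\zeta k_1S_1(z)-(\gamma_1/\zeta)x,\\
\dot v&=w-k_2\sigma-(\gamma_2/\zeta)v,
\end{aligned}
\]
where $\gamma_1/\zeta\le\zeta$ and $\gamma_2/\zeta\le\zeta$. Define
\[
E=k_2N(x)+\tfrac12|v|^2,\qquad w=\Lambda\zeta(1-E)v.
\]
We choose $\Lambda\ge1$ below, and then $\zeta_0$ so that $\Lambda\zeta_0\le1$ is sufficiently small. No other constant depends on $\Lambda$ or $\zeta$.

Take a solution of this closed loop with $E(0)=1$ and $z(0)=x(0)$, which exists by Proposition~\ref{pr:inclusion}. Consider it while $|E-1|\le1/2$ and $|z-x|\le1$. There $z,x,v,\dot x,\dot v$ are $O(1)$, and $|w|\le\Lambda\zeta$. Moreover,
\[
\zeta^3\tfrac d{dt}(z-x)=-(z-x)+O(\zeta^2).
\]
Hence $|z-x|\le C\zeta^2<1$, and the solution can leave this region only through $|E-1|=1/2$.

On an interval of length at most $\zeta$ starting at $t$, both $v$ and $\dot x$ equal $v(t)+O(\zeta)$. So $x$ and $z$ are within $O(\zeta^2)$ of an affine function of slope $v(t)$. By Lemma~\ref{le:chord}, $\int v^T\sigma$ equals the increment of $N(x)$ up to $O(\zeta^2)$. The increment of $E$ is therefore $\int v^Tw+O(\zeta^2)$. Summing over an interval $[t_1,t_2]$ of any length $T$ gives, for some $C_1\ge1$,
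\begin{equation}\label{eq:balance}
\Big|E(t_2)-E(t_1)-\Lambda\zeta\int_{t_1}^{t_2}(1-E)|v|^2\Big|\le C_1\zeta(T+1).
\end{equation}
Fix $\Lambda=24C_1$. By \eqref{eq:sub},
\[
\tfrac d{dt}(x^Tv)=\tfrac32|v|^2-E+O(\Lambda\zeta)\le\tfrac32|v|^2-\tfrac14,
\]
and so $\int_{t_1}^{t_2}|v|^2\ge T/6-C_2$.

Suppose that $|E-1|$ first reaches $1/2$ at $t_2$. Let $t_1$ be the last earlier time with $|E-1|=1/4$. On $[t_1,t_2]$ the sign of $E-1$ is constant and $|E-1|\ge1/4$. Then \eqref{eq:balance} gives
\[
\tfrac14\le-\tfrac14\Lambda\zeta(T/6-C_2)+C_1\zeta(T+1)=C_1(6C_2+1)\zeta,
\]
which is false for small $\zeta_0$. Thus the solution exists for all time, with $E>1/2$ and $|w|\le\Lambda\zeta$. Along this solution, $w$ is a continuous function of time. It is admissible if $C_*\ge2\Lambda$.

Now suppose $\zeta>\zeta_0$, so that $\ell\ge C_*\zeta_0/2$. For large $C_*$ there is an admissible constant $w\notin k_2\partial N(0)$. If $Z\to0$, averaging the last equation of \eqref{eq:Z} over $[0,T]$ and letting $T\to\infty$ gives $w\in k_2\partial N(0)$, a contradiction.
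\end{proof}

\section{Convergence of the consensus error}

We prove convergence by excluding nonzero solutions that are bounded on $(-\infty,0]$. The argument is by contradiction along a sequence of systems with increasingly separated gains. The sequence index is suppressed, and we pass to subsequences when needed. Limits and $o(\cdot)$ refer to this sequence and are uniform in time. Constants do not depend on the index. Each member of a sequence of solutions is bounded, but no common bound is assumed.

The first lemma treats stages whose speeds are well separated.

\begin{lem}\label{le:cascade}
Fix integers $0\le i_0<\dots<i_j\le m$. Consider a sequence of bounded solutions on $(-\infty,0]$, with $\xi_\mu(t)\in\HH$, of
\[
\dot\xi_\mu\in\omega_\mu\big(\xi_{\mu+1}-a_\mu\partial V_{i_\mu}(\xi_0)-b_\mu\xi_\mu+d_\mu\big),\qquad 0\le\mu\le j,
\]
where $\xi_{j+1}=0$, $\omega_\mu>0$, $a_\mu\in[0,1]$ and $b_\mu=1-a_\mu$. Let $B=1+\max_\mu\|\xi_\mu\|$. Suppose that $\|\xi_0\|\le1$, $\|d_\mu\|=o(B)$, and $\omega_{\mu+1}/\omega_\mu\to0$ for $\mu<j$. Then $\|\xi_0\|\to0$.
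\end{lem}

\begin{proof}
We have $\|\dot\xi_\mu\|\le C\omega_\mu B$. For $\mu<j$, it follows that $\xi_{\mu+1}$ varies by $o(B)$ on an interval of length $1/\omega_\mu$. Integrating equation $\mu$ over such an interval gives
\[
\|\xi_{\mu+1}\|\le3\|\xi_\mu\|+C+o(B).
\]
Hence $B\le C+o(B)$. So $B$ is bounded and $\|d_\mu\|\to0$.

Assume $a_\mu\to\bar a_\mu$, and define on $\HH$
\[
F_{-1}(z)=\tfrac12|z|^2,\qquad F_\mu=\bar a_\mu V_{i_\mu}+(1-\bar a_\mu)F_{\mu-1}.
\]
These functions are convex and positive definite. For $\mu<j$ they are also differentiable, strictly convex and superlinear, so Proposition~\ref{pr:convex} applies. We show by induction that
\begin{equation}\label{eq:tracking}
\|\xi_\mu-\nabla F_{\mu-1}(\xi_0)\|\to0,\qquad 0\le\mu\le j.
\end{equation}
This is trivial for $\mu=0$. Assume it for some $\mu\le j$.

Choose any time $t_*\le0$ for each member of the sequence, and use the new time $s=\omega_\mu(t-t_*)\le0$. Along a subsequence, $\xi_\mu$ converges locally uniformly to a bounded function $y(s)$, and $\xi_{\mu+1}$ converges locally uniformly to a constant $y^+$. By \eqref{eq:tracking}, $\xi_0$ converges locally uniformly to $z=\nabla F_{\mu-1}^*(y)$, with $|z|\le1$. Proposition~\ref{pr:inclusion} gives
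\[
\dot y\in y^+-\partial F_\mu(z).
\]
Let $z^*=\nabla F_\mu^*(y^+)$ if $\mu<j$. If $\mu=j$, then $y^+=0$ and we let $z^*=0$. The gap
\[
J=F_{\mu-1}^*(y)+F_{\mu-1}(z^*)-y^Tz^*
\]
is a continuous nonnegative function of $z$ that vanishes exactly at $z^*$. By convexity,
\[
\dot J=(z-z^*)^T\dot y\le-\big[F_\mu(z)-F_\mu(z^*)-(z-z^*)^Ty^+\big].
\]
The bracket is continuous in $z$ and positive for $z\ne z^*$. Proposition~\ref{pr:past} gives $J\equiv0$, so $z(0)=z^*$.

For $\mu<j$ this means $\xi_{\mu+1}(t_*)-\nabla F_\mu(\xi_0(t_*))\to0$. Since the times $t_*$ were arbitrary, \eqref{eq:tracking} holds for $\mu+1$. For $\mu=j$ it means $\xi_0(t_*)\to0$, which proves the lemma.
\end{proof}

At order two, the last two stages need not be separated. The next lemma handles this case, including the weakly damped regime of Lemma~\ref{le:two}.

\begin{lem}\label{le:oscillator}
Let $m=2$. Consider a sequence of bounded solutions on $(-\infty,0]$, with values in $\HH^3$, of
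\begin{equation}\label{eq:osc}
\begin{aligned}
\epsilon\dot z&=x-a_0S_0(z)-b_0z,\\
\dot x&=v-\zeta g,\qquad g=a_1S_1(z)+b_1x,\\
\dot v&=d-a_2\sigma-\beta v,\qquad\sigma\in\partial N(z),
\end{aligned}
\end{equation}
where $\epsilon,\zeta,\beta>0$, $a_\mu\in[0,1]$ and $b_\mu=1-a_\mu$. Suppose that $\zeta$ is bounded, $a_2$ is bounded away from zero, and
\[
\|z\|\le1,\qquad a_0+\epsilon=o(\zeta^2),\qquad \|d\|=o(\min\{1,\zeta+\beta\}).
\]
Then $\|z\|\to0$.
\end{lem}

\begin{proof}
\emph{Step 1: uniform bounds.} Proposition~\ref{pr:past} gives $\beta\|v\|\le C$, so $\|\dot v\|\le C$. With $B=1+\|x\|+\|v\|$ we have $\|\dot x\|\le CB$. The variable $\psi=b_0z-x$ satisfies
\[
\epsilon\dot\psi=-b_0\psi-a_0b_0S_0(z)-\epsilon\dot x.
\]
Hence $\|z-x\|\le\|\psi\|+a_0\le C(a_0+\epsilon B)$, and $\|x\|\le C+o(B)$. Integrating the second equation over a unit interval gives $\|v\|\le C(1+\|x\|)$. Thus $B$ is bounded, and
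\[
h:=\|z-x\|+\epsilon=o(\zeta^2).
\]

\emph{Step 2: the case $\beta\to\infty$.} The variable $y=x+v/\beta=z+o(1)$ satisfies $\dot y=-\zeta g-(a_2\sigma-d)/\beta$. Since $|z|\le1$, both $y^Tg$ and $y^T(a_2\sigma-d)$ are at least $c|y|^2-o(1)$. Therefore
\[
\tfrac d{dt}|y|^2\le(\zeta+1/\beta)(-c|y|^2+o(1)),
\]
and Proposition~\ref{pr:past} gives $\|y\|\to0$. From now on we may assume that $\beta$ is bounded. Put $\eta=\zeta+\beta$.

\emph{Step 3: an averaged energy.} Let $s=\sqrt h=o(\zeta)$, and write
\[
\Delta f(t)=f(t)-f(t-s),\qquad \av{f}(t)=\frac1s\int_{t-s}^tf,\qquad p=\frac{\Delta x}{s}.
\]
On $[t-s,t]$, the variables $z,x,v$ vary by $O(s)$ and $g$ varies by $O(s^{1/3})$. So $\dot x=p(t)+o(\zeta)$ there. Since $h=o(\zeta s)$, both $x$ and $z$ lie within $o(\zeta s)$ of the chord of $x$ over this interval. Let $F(x)=a_1V_1(x)+b_1|x|^2/2$, so that $g=\nabla F(x)+o(1)$. Lemma~\ref{le:chord} and the chain rule give
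\begin{equation}\label{eq:work}
p^T\av{\sigma}=\frac{\Delta N(x)}s+o(\zeta),\qquad p^T\av{g}=\frac{\Delta F(x)}s+o(1).
\end{equation}

For each edge, $|\Delta x_e-\Delta z_e|\le3h$. If $|\Delta x_e|\ge6h$, then $\Delta z_e$ has the same sign as $\Delta x_e$ and at least half its size. The cube root has slope at least $1/4$ on $[-\sqrt2,\sqrt2]$, so
\[
\Delta x_e\,\Delta\sgn{z_e}{1/3}\ge(\Delta x_e)^2/8.
\]
If $|\Delta x_e|<6h$, both sides of this inequality are $O(h^{4/3})$. Summing over the edges and using connectivity, we get $\Delta x^T\Delta g\ge c|\Delta x|^2-Ch^{4/3}$. Division by $s^2=h$ gives
\begin{equation}\label{eq:damping}
p^T\Delta g/s\ge c|p|^2-o(1).
\end{equation}

From $p=\av v-\zeta\av g$ we obtain
\[
\dot p=\av d-a_2\av\sigma-\beta p-\beta\zeta\av g-\zeta\Delta g/s.
\]
Define $E=\frac12|p|^2+a_2\av{N(x)}+\beta\zeta\av{F(x)}$. By \eqref{eq:work} and \eqref{eq:damping},
\begin{equation}\label{eq:energy}
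\dot E\le-c\eta|p|^2+o(\eta).
\end{equation}

\emph{Step 4: the energy vanishes.} All variables are bounded, so
\[
c|x|-o(1)\le E\le C(|p|+|x|)+o(1).
\]
Let $Q=x^Tv$. Using \eqref{eq:sub}, $\dot x=p+o(1)$ and $x^Tg\ge-o(1)$, we find
\[
\begin{aligned}
\dot Q&=\dot x^Tv+x^Td-a_2x^T\sigma-\beta x^T(\dot x+\zeta g)\\
&\le C|p|-c|x|+o(1)\le C|p|-cE+o(1).
\end{aligned}
\]
Fix $\kappa\in(0,1)$ and let $J=E+\kappa\eta Q$, so that $|J-E|\le C\kappa$. By \eqref{eq:energy} and Young's inequality,
\[
\dot J\le\eta\big(-c|p|^2+C\kappa|p|-c\kappa E+o(1)\big)\le\eta\big(C\kappa^2-c\kappa J+o(1)\big),
\]
with constants independent of $\kappa$. Proposition~\ref{pr:past} gives $\limsup\|E\|\le C\kappa$. As $\kappa$ is arbitrary, $\|E\|\to0$. Hence $\|x\|\to0$ and $\|z\|\to0$.
\end{proof}

We now reduce \eqref{eq:Z} to these two lemmas.

\begin{lem}\label{le:nobounded}
Let $K\ge1$. There is $\delta>0$, depending only on $\GG,m,K$, with the following property. For $\delta$-separated gains, the only solution of \eqref{eq:Z} bounded on $(-\infty,0]$ is zero in each of these cases:
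\begin{enumerate}[(a)]
\item $\ell\le\delta k_m$, and the rates are nonnegative with $\gamma_\mu\le K\gamma_\nu$ for all $\mu<\nu$;
\item $m\le1$, $\ell\le\delta k_m$, and the rates are positive;
\item $m=2$, $\ell\le\delta k_2\rho^{-1/4}$, and the rates are positive.
\end{enumerate}
\end{lem}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\delta\to0$, all in the same case. If $Z_0\equiv0$, then \eqref{eq:Z} forces $Z\equiv0$. Since \eqref{eq:dilation} preserves (a)--(c), we may therefore assume $\|Z_0\|=1$.

\emph{Normalization.} Let $M_{-1}=a_{-1}=1$. For $0\le\mu\le m$ define
\[
M_\mu=k_\mu+\gamma_\mu M_{\mu-1},\quad \xi_\mu=\frac{Z_\mu}{M_{\mu-1}},\quad \omega_\mu=\frac{M_\mu}{M_{\mu-1}},\quad a_\mu=\frac{k_\mu}{M_\mu},\quad b_\mu=1-a_\mu.
\]
Put $\xi_{m+1}=w/M_m$, so that $\|\xi_{m+1}\|\le\sqrt n\,\ell/k_m\to0$. Then $\gamma_\mu=b_\mu\omega_\mu$, and \eqref{eq:Z} becomes
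\begin{equation}\label{eq:xi}
\dot\xi_\mu\in\omega_\mu\big(\xi_{\mu+1}-a_\mu\partial V_\mu(\xi_0)-b_\mu\xi_\mu\big),\qquad 0\le\mu\le m.
\end{equation}
With $\lambda_\mu=k_\mu/k_{\mu-1}$ we have $\lambda_{\mu+1}\le\delta\lambda_\mu$ and $\omega_\mu=\lambda_\mu a_{\mu-1}/a_\mu$. Consequently,
\begin{equation}\label{eq:ratios}
\frac1{a_\mu}=1+\frac{\gamma_\mu}{\lambda_\mu a_{\mu-1}},\qquad
\frac{\omega_{\mu+1}}{\omega_\mu}\le\frac{\delta a_\mu^2}{a_{\mu-1}a_{\mu+1}}.
\end{equation}

Assume that each $a_\mu$ converges. Let $j\ge-1$ be the largest index with $\lim a_j>0$. For $j<\mu\le m$, Proposition~\ref{pr:past} gives $b_\mu\|\xi_\mu\|\le\|\xi_{\mu+1}\|+Ca_\mu$. By downward induction, $\|\xi_{j+1}\|\to0$. In particular $j\ge0$, since $\|\xi_0\|=1$. If $\omega_{\mu+1}/\omega_\mu\to0$ for all $0\le\mu<j$, we can apply Lemma~\ref{le:cascade} with $\xi_{j+1}$ in the role of $d_j$. This contradicts $\|\xi_0\|=1$.

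\emph{Case (a).} By \eqref{eq:ratios}, $\gamma_j/\lambda_j\le1/a_j$ is bounded. For $0\le\mu<j$ we get $\gamma_\mu/\lambda_\mu\le K\delta\gamma_j/\lambda_j\to0$. The first relation in \eqref{eq:ratios} now gives $a_\mu\to1$ for $\mu<j$, by induction. The second gives the required separation.

\emph{Case (b), and case (c) with $j\le1$.} For $j=0$ there is nothing to check. For $j=1$ we have $\omega_1/\omega_0\le\delta/a_1\to0$.

\emph{Case (c) with $j=2$.} Put $\zeta=\sqrt{\omega_1/\omega_2}$. From \eqref{eq:ratios},
\begin{equation}\label{eq:small}
\omega_2/\omega_0\le\delta^2a_0/a_2,\qquad a_0\le\delta\zeta^2/a_2.
\end{equation}

Suppose first that $\zeta\to\infty$. If $\lim a_1>0$, then also $\omega_1/\omega_0\to0$, and we are done. If $a_1\to0$, consider $\psi=b_1\xi_1-\xi_2$. It satisfies
\[
\dot\psi=-b_1\omega_1\big(\psi+a_1S_1(\xi_0)\big)-\dot\xi_2,\qquad \|\dot\xi_2\|\le C\omega_2(1+\|\xi_2\|).
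\]
By Proposition~\ref{pr:past}, $\|\psi\|=o(1+\|\xi_2\|)$, and the same then holds for $\|\xi_1-\xi_2\|$. Apply Lemma~\ref{le:cascade} to the pair $(\xi_0,\xi_2)$, with $(i_0,i_1)=(0,2)$, $d_0=\xi_1-\xi_2$ and $d_1=\xi_3$. Its speeds are separated by \eqref{eq:small}, so we again reach a contradiction.

Finally, suppose that $\zeta$ is bounded. In the time $\sqrt{\omega_1\omega_2}\,t$, system \eqref{eq:xi} is \eqref{eq:osc} with
\[
z=\xi_0,\quad x=\xi_1,\quad v=\zeta\xi_2,\quad d=\xi_3,\quad \epsilon=\zeta\omega_2/\omega_0,\quad \beta=b_2/\zeta.
\]
By \eqref{eq:small}, $a_0=o(\zeta^2)$ and $\epsilon=o(\zeta^3)$. Hence
\[
\frac1\rho\le\frac{\gamma_1+\gamma_2}{\gamma_0}=\frac{\epsilon(b_1\zeta+\beta)}{b_0}\le C(\zeta+\beta)^4.
\]
As $\rho\ge1$, we get $\|d\|\le\sqrt n\,\delta\rho^{-1/4}=o(\min\{1,\zeta+\beta\})$. Lemma~\ref{le:oscillator} now contradicts $\|z\|=1$.
\end{proof}

\begin{lem}\label{le:finite}
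Under the conditions of any case of Lemma~\ref{le:nobounded}, with positive rates, the origin of \eqref{eq:Z} is globally finite-time stable.
\end{lem}

\begin{proof}
The matrix $\Gamma$ is Hurwitz, and the remaining terms of \eqref{eq:Z} grow sublinearly. A quadratic Lyapunov function for $\Gamma$ therefore shows that solutions exist for all positive times and are uniformly ultimately bounded.

Suppose $|Z(t_i)|\ge\varepsilon>0$ for times $t_i\to\infty$. By Proposition~\ref{pr:inclusion}, a subsequence of the translates $Z(t_i+\cdot)$ converges to a nonzero solution bounded on $(-\infty,0]$. Lemma~\ref{le:nobounded} excludes this, so $Z\to0$.

If the origin were unstable, solutions starting arbitrarily close to it would reach some fixed norm $\varepsilon$. Translate their first hitting times to zero and pass to the limit. If those times stay bounded, the limit starts at the origin, and we extend it backwards by zero. In either case we contradict Lemma~\ref{le:nobounded}.

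For finite-time convergence, let $[Z]=\max_\mu|Z_\mu|^{1/(m+1-\mu)}$. There is $T>0$ with the following property: if a solution with rates $\tau\gamma$, $0<\tau\le1/T$, has $[Z]\le1$ on $[-T,0]$, then $[Z(0)]\le1/2$. Otherwise, letting $T\to\infty$ would give a nonzero solution bounded on $(-\infty,0]$ with all rates zero. Case (a) excludes this, since $\ell\le\delta k_m$ in all three cases.

Now let $r(t)=\sup_{t'\ge t}[Z(t')]$, which tends to zero. Once $0<r(t)\le1/T$, the dilation \eqref{eq:dilation} with $\tau=r(t)$ gives $r(t+Tr(t))\le r(t)/2$. By iteration, $Z$ vanishes from time $t+2Tr(t)$ on.
\end{proof}

\section{Global convergence of REDCHO}\label{sec:main}

We can now collect the lower and upper bounds.

\begin{thm}\label{th:main}
Let $\GG$ be a fixed connected undirected graph with $n\ge2$ nodes. Consider \eqref{eq:redcho} with positive rates under Assumption~\ref{as:signals}.
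\begin{enumerate}[(i)]
\item Let $m\le1$. There is $\delta=\delta(\GG)>0$ such that, if the gains are $\delta$-separated and $\delta k_m\theta^{m+1}\ge L$, the tuning is global for all rates.

\item Let $m=2$. For any positive gains there is $c=c(\GG,k)>0$ such that the tuning is not global whenever
\[
\theta^3\le cL\rho^{1/4}.
\]
Conversely, there is $\delta=\delta(\GG)>0$ such that the tuning is global whenever the gains are $\delta$-separated and
\[
\delta k_2\theta^3\ge L\rho^{1/4}.
\]

\item Let $m\ge3$. For any positive gains there is $R_0=R_0(\GG,m,k)$ such that, for all $R\ge R_0$ and $\tau>0$, the tuning with rates $\gamma=\tau(R,\dots,R,1,1,1)$ is not global for any $\theta$. More precisely, there are $c>0$ and a nonempty open set $\Omega\subset\mathbb R^{n(m+1)}$, both independent of $\theta$, such that every solution with $U=0$ and $X(0)\in\theta^{m+1}\Omega$ satisfies
\[
\limsup_{t\to\infty}|PY_0(t)|\ge c\,\theta^{m+1}.
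\]

\item Let $m\ge0$ and $K\ge1$. There is $\delta=\delta(\GG,m,K)>0$ such that, if the gains are $\delta$-separated and $\delta k_m\theta^{m+1}\ge L$, the tuning is global for all rates satisfying
\[
\gamma_\mu\le K\gamma_\nu\qquad\text{whenever }\mu<\nu.
\]
\end{enumerate}
In each convergence statement, the origin of the error system \eqref{eq:Z} is globally finite-time stable.
\end{thm}

\begin{proof}
Use Lemma~\ref{le:error} with $\ell=L/\theta^{m+1}$. The convergence statements in (i), (ii) and (iv) follow from Lemma~\ref{le:finite}, in cases (b), (c) and (a), respectively. The lower bound in (ii) follows from Lemma~\ref{le:two} with $c=1/C_*$. For (iii), apply Lemma~\ref{le:three} and then \eqref{eq:dilation}. Let $\Omega$ be the preimage of the resulting open set under $X\mapsto-(PX_0,\dots,PX_m)$.
\end{proof}

\begin{rem}
The negative statements cover all positive gains, including those prescribed in \cite{redcho}. Thus the bounded-error alternative in the theorem of \cite{redcho} does occur. For $U=0$, system \eqref{eq:Z} does not depend on $\theta$ and is uniformly ultimately bounded. So $\theta^{m+1}$ is the exact order of the worst terminal error in (iii). Increasing $\theta$ enlarges the region of convergence and the error outside it by the same factor.
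\end{rem}

\begin{rem}
Assumption~\ref{as:signals} and the eigenvalues of $\Gamma$ are unchanged when the rates are permuted. Hence any rates can be sorted in nondecreasing order, with $G$ recomputed, without changing the admissible signals or the modes of the mean error. By (iv) with $K=1$, one choice of $k$ and $\theta$ then serves all these signal classes with a given $L$. Since there are finitely many graphs of each size, $\delta$ can be chosen to depend only on $m$ and an upper bound on $n$.
\end{rem}

\section{Examples}

The following examples are direct consequences of Theorem~\ref{th:main}. In each of them, $\GG$ and $L$ are fixed.

\begin{example}
Let $m=3$, and choose $k,\theta$ as in (iv) with $K=1$. The rates $(1,1,1,R)$ give a global tuning for every $R\ge1$. With the same gains and large $R$, the rates $(R,1,1,1)$ give a persistent error for every $\theta$, even with zero signals. Both protocols have the same signal class, defined by the polynomial $(s+R)(s+1)^3$.
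\end{example}

\begin{example}
Let $m=2$, and fix $\delta$-separated gains as in (ii). For the rates $(1,\varepsilon,\varepsilon)$, the infimum of the values of $\theta$ that give a global tuning has exact order $\varepsilon^{-1/12}$ as $\varepsilon\to0$. For $(\varepsilon,1,\varepsilon)$ we have $\rho\le2$, so one $\theta$ serves all $\varepsilon>0$. The second family shows that the condition in (iv) is not necessary for a common tuning.
\end{example}

\begin{example}
Equal rates, which are used in the simulations of \cite{redcho}, satisfy the condition in (iv) with $K=1$. They therefore admit a global tuning at every order. The ray $\gamma_\mu\propto m+1-\mu$ of \cite{ahc} satisfies it with $K=m+1$.
\end{example}

\section{Conclusions}

On a fixed connected undirected graph, REDCHO has gains and a value of $\theta$ that are global for all leakage rates exactly when $m\le1$. At order two, unbalanced rates can be compensated through $\theta$, at a cost with optimal exponent $1/12$. From order three on, every choice of gains has rates that no $\theta$ compensates. With suitable gains, sorting the rates removes the obstruction at every order.

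The separation $\delta$ comes from a compactness argument, so our results do not certify particular numerical gains, such as those simulated in \cite{redcho}. Explicit values of $\delta$ remain to be found. So does a full description, for $m\ge3$, of the families of rates that admit a common tuning.

\appendix
\section{Differential inclusions and convex functions}

\begin{prop}[{\cite[Section 7]{filippov}, \cite[Section 1.4]{aubin}}]\label{pr:inclusion}
Let $\Phi$ be an upper semicontinuous map on a Euclidean space, with nonempty compact convex values.
\begin{enumerate}[(a)]
\item The inclusion $\dot z\in\Phi(z)$ has a solution from every initial point. Every solution can be continued as long as it stays in a compact set.
\item Suppose that continuous functions $z_i$ converge uniformly to $z$ on a compact interval, and that $\sigma_i(t)\in\Phi(z_i(t))$ are measurable. Then a subsequence of $\sigma_i$ converges weakly in $L^1$ to a function $\sigma$ with $\sigma(t)\in\Phi(z(t))$ almost everywhere.
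\end{enumerate}
\end{prop}

We use (b) for $\partial N$ and for the constant set of admissible disturbances. Together with the Arzel\`a--Ascoli theorem and a diagonal argument, it allows passage to the limit in the integral form of our equations.

\begin{prop}[{\cite[Theorems 26.5 and 26.6]{rockafellar}}]\label{pr:convex}
Let $F:\HH\to\mathbb R$ be differentiable and strictly convex, with $F(z)/|z|\to\infty$ as $|z|\to\infty$. Then $F^*$ is continuously differentiable, and $\nabla F$ is a homeomorphism of $\HH$ with inverse $\nabla F^*$. Moreover, $F(z)+F^*(y)-y^Tz\ge0$, with equality exactly when $y=\nabla F(z)$.
\end{prop}

\begin{prop}\label{pr:past}
Let $f:(-\infty,0]\to\mathbb R$ be bounded and locally absolutely continuous. Suppose that for each $\varepsilon>0$ there is $c_\varepsilon>0$ with $\dot f\le-c_\varepsilon$ almost everywhere on $\{f\ge b+\varepsilon\}$. Then $f\le b$. Also, a bounded solution on $(-\infty,0]$ of $\dot\psi=-\kappa\psi+d$, with $\kappa>0$, satisfies $\kappa\|\psi\|\le\|d\|$.
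\end{prop}

\begin{proof}
If $f(t_1)>b$, then $f\ge f(t_1)$ at all earlier times, since $f$ cannot increase above the level $b$. Hence $\dot f\le-c$ on $(-\infty,t_1]$, which contradicts boundedness. The second claim follows from $\psi(t)=\int_{-\infty}^t\exp(-\kappa(t-s))\,d(s)\,ds$.
\end{proof}

\end{document}
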